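# THE LEAST EXPONENT FOR WHICH WEIGHTED $L_p$-SCALARIZATION FINDS ALL PARETO OPTIMAL POINTS OF A RANDOM PROBLEM

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent alternatives whose vectors of $m\ge2$ criteria have a common continuous positive density on a cube. For fixed $m$ and $n\to\infty$, we find the limit law of the least $p$ for which every Pareto optimal alternative minimizes some weighted $L_p$-distance to the goals. This exponent has order $(\log n)^{(m-1)/2}$ if the goals are the individual maxima, $(\log n)^{m-1}$ if exactly one goal exceeds its maximum by a constant, and $\sqrt n$ if at least two do. The first two limits are explicit Fréchet laws that do not depend on the density. Excesses decaying as powers of $n$ are also classified.

*Keywords:* multicriteria optimization, Pareto optimality, scalarization, $L_p$-norm, goals, Poisson approximation

*AMS Subject Classification:* 90C29, 60D05, 60G70

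## 1. INTRODUCTION

A common way of handling criteria $f_1,\dots,f_m$ that are all to be maximized on a set $X$, going back to Yu [12], is to choose goals $g_i$, scaling factors $w_i\ge0$ and an exponent $p\ge1$, and to minimize

$$G(x)=\Big(\sum_{i=1}^m\big(w_i|g_i-f_i(x)|\big)^p\Big)^{1/p}.\tag{1}$$

Šipošová [11] takes the goals to be the individual maxima $f_i^*$ and shows that suitable scaling factors make any prescribed Pareto optimal point a minimizer of $G$. For finite $p$ this is proved under convexity assumptions, while for $p=\infty$ none are needed. The same paper raises the question of how the pre-assigned goals affect the solutions.

A large exponent can stand in for convexity; see Gearhart [6] and Li [8]. Büsing, Goetzmann, Matuschke and Stiller [4] proved that $p>\log m/\log(1+1/M)$ suffices for integer criteria with range $[0,M]$. Their bound is the same for all admissible goals. Helfrich, Prinz and Ruzika [7] describe the sets of weights leading to each point of a discrete problem. Neussel and Stein [10] give an exponent sufficient for approximating the properly efficient points with a given trade-off bound.

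On a finite set there is thus a least exponent $p^*$ for which the scaling factors can select *every* Pareto optimal point. We ask how large $p^*$ typically is and how it depends on the goals. The second question has a practical side, since goals are often placed slightly above the maxima. We know of no earlier answer to either question.

Let the criteria vectors of $n$ alternatives be drawn independently from a continuous positive density on $[0,1]^m$, with $m\ge2$ fixed, and put
$$L_n=\frac{(\log n)^{m-1}}{(m-1)!}.$$
Suppose that each goal either equals $f_i^*$ or exceeds it by a fixed amount. We prove the following trichotomy as $n\to\infty$.

| Goals above the maxima | Scale of $p^*$ | Limit of $\mathsf P(p^*\le s\cdot\text{scale})$ |
|---|---|---|
| none | $\sqrt{L_n}$ | $\exp\big(-\pi^2m(m-1)/(6s^2)\big)$ |
| exactly one | $L_n$ | $\exp\big(-(m-1)/s\big)$ |
| two or more | $\sqrt n$ | a law on $(0,\infty)$ given by a Poisson process |

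Raising two goals by any fixed amounts therefore turns a polylogarithmic exponent into a polynomial one. More generally, we find the limit law whenever the excesses are multiples of non-positive powers of $n$.

For independent criteria, $L_n$ is asymptotically the mean number of Pareto optimal points [2]. The case $p=1$ is related to convex hulls of random points near a vertex of a polytope [1, 5]. The logarithmic coordinates used below come from the work of Baryshnikov [3] and of Calka and Yukich [5].

Section 2 introduces the model. In Section 3 we bound the probability that a Pareto optimal point is missed, for arbitrary goals above the maxima. Section 4 derives the two Fréchet laws, and Section 5 treats the polynomial regime. Some remarks close the paper.

## 2. SCALARIZATION OF A FINITE RANDOM PROBLEM

Let $X=\{1,\dots,n\}$, and assume that no criterion takes the same value twice. A point $x$ is then *Pareto optimal* if no $z$ has $f_i(z)>f_i(x)$ for all $i$. Fix goals $g_i\ge f_i^*$. We call $x$ *attained* if it minimizes (1) for some non-zero $w\ge0$, and *missed* if it is Pareto optimal but not attained.

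Any function $v_i$ obtained from $(g_i-f_i)^p$ by an increasing affine map will be called a *cost*. A point is attained exactly when it minimizes a non-zero non-negative linear combination of costs $v_1,\dots,v_m$. In particular, writing $v=(v_1,\dots,v_m)$,

$$x\text{ is not attained if a convex combination of }v(z),v(z')\text{ is below }v(x)\text{ in every coordinate.}\tag{2}$$

The following monotonicity is an instance of the known fact that increasing convex transformations preserve supported points [9]. For $p=1$ and goals $f_i^*$, it corresponds to the step done by Hölder's inequality in [11].

**Proposition 1.** If $x$ is attained for the exponent $p$ and goals $g_i$, then it is attained for every $p'\ge p$ and all goals $g_i'$ with $f_i^*\le g_i'\le g_i$. If $p'>p$, it is the unique minimizer for some positive scaling factors.

*Proof.* If $g_i'=f_i(x)$ for some $i$, then $x$ is the unique minimizer when only $w_i$ is non-zero. Otherwise put $e_i=g_i-g_i'$. The map $\chi_i(y)=(y^{1/p}-e_i)^{p'}$ sends $(g_i-f_i)^p$ to $(g_i'-f_i)^{p'}$. Its derivative
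$$\frac{p'}p\,(1-e_iy^{-1/p})^{p-1}(y^{1/p}-e_i)^{p'-p}$$
is non-decreasing, and it is positive at $y_i=(g_i-f_i(x))^p$. Divide the $i$th coefficient of the linear combination by $\chi_i'(y_i)$ and apply the tangent inequality to $\chi_i$. This shows that $x$ is still a minimizer, and the only one if $p'>p$. Since $X$ is finite, a unique minimizer survives a small increase of all coefficients. □

Let $N(p)$ be the number of missed points and $p_n^*=\inf\{p\ge1:N(p)=0\}$. By Proposition 1 and compactness of the set of normalized weights,
$$p_n^*\le p\iff N(p)=0.$$
Insisting on positive scaling factors would give the same infimum.

From now on $m\ge2$ is fixed. The vectors $A(x)=(1-f_1(x),\dots,1-f_m(x))$, $x\in X$, are independent, with a common density $\varphi$ that is continuous and positive on $[0,1]^m$. The criteria need not be independent of each other. The goals are

$$g_i=f_i^*+\varepsilon_i,\qquad \varepsilon_i=b_in^{-\gamma_i},\qquad b_i>0,\quad 0\le\gamma_1\le\dots\le\gamma_m\le\infty,\tag{3}$$

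where $\gamma_i=\infty$ means $\varepsilon_i=0$. Thus
$$g_i-f_i(z)=A_i(z)+\delta_i,\qquad \delta_i=\varepsilon_i-\min_zA_i(z).$$
The event
$$\mathcal E=\{|\delta_i-\varepsilon_i|\le n^{-1}\log n\text{ for all }i\}$$
has probability tending to 1.

The letters $C,c$ denote positive constants depending only on $m$ and $\varphi$. The symbols $O$ and $o$ refer to $n\to\infty$ with all other parameters fixed, unless stated otherwise.

## 3. MISSED POINTS AND THE CHOICE OF GOALS

Fix $x$ and condition on $A(x)=a$. The other alternatives are the *competitors* of $x$. We describe a competitor $z$ by its relative position $\zeta=(A_i(z)/a_i)_{i\le m}$, and we put
$$t=n\varphi(0)\,a_1\cdots a_m,\qquad \kappa_i=\max\Big\{1,\frac{pa_i}{a_i+\varepsilon_i}\Big\}.$$
The density of $\zeta$ is at most $Ct/n$, and $\zeta$ lies in $[0,1]^m$ with probability at least $ct/n$.

By Proposition 1, $x$ is attained whenever it is attained for the higher, non-random goals $1+\varepsilon_i$. For these goals we use the non-negative costs
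$$\bar v_i(z)=\frac{H_i(A_i(z))}{H_i(a_i)},\qquad H_i(u)=(u+\varepsilon_i)^p-\varepsilon_i^p.$$
Since $H_i$ is convex, $H_i(0)=0$ and $H_i(u)\le(u+\varepsilon_i)^p$, we have $uH_i'(u)/H_i(u)\ge\kappa_i$ for $u\ge a_i$. Hence

$$\bar v_i(x)=1,\qquad \bar v_i(z)\ge\zeta_i^{\kappa_i}\quad\text{whenever }\zeta_i\ge1.\tag{4}$$

This gives a sufficient condition, which we call the *box test*. Let $y_i>0$ and $\sum_ie^{-y_i}\le1$. If every competitor satisfies $\kappa_i\log\zeta_i\ge y_i$ for some $i$, then $x$ is attained. Indeed, $\sum_ie^{-y_i}\bar v_i$ is at most 1 at $x$ and at least 1 elsewhere.

The choice $y_i=\log m$ is essentially the argument of [4], and it shows that $p_n^*<\infty$. Choosing the $y_i$ adaptively shows that missing a point takes two coincidences, in two different criteria.

**Proposition 2.** For $n\ge6$, $p\ge1$ and arbitrary $\varepsilon_i\ge0$,
$$\mathsf P\big(x\text{ is missed}\mid A(x)=a\big)\le Cte^{-ct}\sum_{i<k}\frac1{\kappa_i\kappa_k}.$$

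*Proof.* Put $\tau(z)=\max_l\kappa_l\log\zeta_l$, and suppose that $x$ is missed. Then $\tau>0$ for all competitors. Let $z$ have the least value $\tau(z)=y$, achieved in coordinate $i$. The box test with all $y_l=\log m$ shows that $y<\log m$.

Apply the test again, with $y_i=y$ and
$$y_l=\psi(y):=\log\frac{m-1}{1-e^{-y}}\qquad(l\ne i).$$
Note that $\psi(y)>y$. The test fails, so some competitor $z'\ne z$ satisfies $\kappa_l\log\zeta_l'<y_l$ for all $l$. Also $\tau(z')\ge y$. These conditions confine $\zeta'$ to a set of volume at most $m^m(e^{\psi(y)\ell_i}-1)$, where $\ell_i=\sum_{l\ne i}1/\kappa_l$.

For a given $z$, the probability that $\tau(z)\in dy$ with the maximum in coordinate $i$ is at most $Ct(n\kappa_i)^{-1}dy$. The probability that the other competitors all avoid $[0,1]^m$, while one of them lies in the set just described, is at most
$$e^{-ct}\min\{1,\,Ct(e^{\psi(y)\ell_i}-1)\}\le C(1+t)e^{-ct}\psi(y)\ell_i.$$
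Sum over $z$ and $i$, and integrate over $0<y<\log m$, where $\psi$ is integrable. The factor $1+t$ is absorbed by decreasing $c$. □

Let $\mu_n(da)=nte^{-ct}\,da$ on $[0,1]^m$, with $c$ as in Proposition 2. For every Borel set $S$,

$$\mathsf E\,\#\{x\text{ missed}:A(x)\in S\}\le C\sum_{i<k}\int_S\frac{d\mu_n}{\kappa_i\kappa_k}.\tag{5}$$

To evaluate such integrals, put $\sigma_i=-\log a_i/\log n$. Then

$$n\varphi(0)\,da=(\log n)^{m-1}\,dt\,d\sigma_1\cdots d\sigma_{m-1}.\tag{6}$$

For fixed $t$, the vector $\sigma$ ranges over the simplex $\sigma\ge0$, $\sum\sigma_i=1+\log(\varphi(0)/t)/\log n$. So $\mu_n$ has mass of order $L_n$. Under the normalized $\mu_n$, the variable $t$ has a limiting gamma law and $\sigma$ becomes uniform on the standard simplex. The uniform law gives the set $\{\sigma_i>\gamma\}$ mass $(1-\gamma)_+^{m-1}$.

Integrating first in $a_i$ and then in $a_k$, we also get

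$$\int\frac{d\mu_n}{a_i}\le Cn,\qquad\int\frac{d\mu_n}{a_ia_k}\le Cn\log n\quad(i\ne k).\tag{7}$$

Finally, with $\theta_i=\min\{1,\varepsilon_i/(pa_i)\}$, we have $1/\kappa_i\le1/p+\theta_i$. Therefore

$$\frac1{\kappa_i\kappa_k}\le\frac1{p^2}\Big(1+\frac{\varepsilon_i}{a_i}\Big)\Big(1+\frac{\varepsilon_k}{a_k}\Big)\qquad\text{and}\qquad\frac1{\kappa_i\kappa_k}\le\frac3p+\theta_i\theta_k.\tag{8}$$

## 4. GOALS CLOSE TO THE MAXIMA

We first treat the case in which every product $\varepsilon_i\varepsilon_k$ with $i\ne k$ is $O(1/n)$. It includes the first two rows of the table in the Introduction.

**Proposition 3.** Let the goals be as in (3) with $\gamma_1+\gamma_2\ge1$, and let $s>0$. Define $p$ and $\lambda$ as follows.

(a) If $\gamma_1\ge1$, let $p=s\sqrt{L_n}$ and $\lambda=\dfrac{\pi^2m(m-1)}{6s^2}$.

(b) If $\gamma_1<1$, let $p=sL_n$ and $\lambda=\dfrac{m-1}{s}\displaystyle\sum_{i=1}^m(1-\gamma_i)_+^{m-1}$.

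Then $N(p)$ converges in distribution to a Poisson variable with mean $\lambda$. In particular, $\mathsf P(p_n^*\le p)\to e^{-\lambda}$.

*Proof.* Put $d=2$ in case (a) and $d=1$ in case (b), so that $p^d=s^dL_n$. We first show that $\limsup\mathsf EN(p)\le\lambda$. We then exhibit an asymptotically Poisson family of missed points whose mean is almost $\lambda$.

Fix a small $\eta>0$. Call the coordinate $i$ *steep* at $a$ if $\varepsilon_i\le n^{-\eta}a_i$, and *flat* if $a_i\le n^{-\eta}\varepsilon_i$. Let $D$ be the set of $a$ such that:

- $\eta\le t\le1/\eta$, and $a_l\le n^{-\eta}$ for all $l$;
- in case (a), all coordinates are steep;
- in case (b), one coordinate is flat and the others are steep.

On $D$ we have $a_l\ge\eta n^{-1+\eta}/\varphi(0)$ for all $l$.

*Step 1: points outside $D$.* We claim that the upper limit of the mean number of missed points outside $D$ tends to 0 as $\eta\to0$.

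Let $S$ be the set where $t\notin[\eta,1/\eta]$, or some $\sigma_l<\eta$, or some coordinate is neither steep nor flat. The last condition forces $|\sigma_l-\gamma_l|\le\eta+o(1)$ for some $l$. By (6), $\limsup\mu_n(S)/L_n\to0$ as $\eta\to0$.

In case (a) we have $\varepsilon_l=O(1/n)$, so for large $n$ no coordinate is flat when $t\ge\eta$. The complement of $D$ is therefore $S$. By (7) and the first bound in (8), the right side of (5) is at most $Cp^{-2}\mu_n(S)+o(1)$.

In case (b) we have $\varepsilon_i\varepsilon_k=O(1/n)$, so for large $n$ two coordinates cannot both be flat when $t\ge\eta$. The points at which all coordinates are steep contribute $O(L_n/p^2)=o(1)$ to (5). By (7) and the second bound in (8), the set $S$ contributes at most $Cp^{-1}\mu_n(S)+O(p^{-2}\log n)$. The claim follows.

*Step 2: the upper bound on $D$.* All estimates in this step are uniform in $a\in D$. Put
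$$M=p^{1/5},\qquad\rho=p^{-2},\qquad p'=p/(1+n^{-\eta}).$$
Then $\kappa_l\ge p'$ for steep $l$, and the density of $\zeta$ on $[0,M]^m$ is $(1+o(1))t/n$.

For a competitor $z$, let $y(z)$ be the maximum of $p'\log\zeta_l$ over the steep coordinates. The coordinate achieving it is the *type* of $z$. Call $z$ *near* if $0<y(z)\le M$ and, in case (b), its flat coordinate $u$ is at most $M$.

The mean number of near competitors of a given type with $y(z)\in dy$ is $(1+o(1))(t/p)\,dy$. In case (b) the same holds with $dy\,du$ in place of $dy$. So there are more than $d$ near competitors with probability $O((M/p)^3)$ in case (a) and $O((M^2/p)^2)$ in case (b). Both are $o(p^{-d})$, and we discard this event.

*Case (a).* We also discard the event that some competitor has $0<y(z)<\rho$, which has probability $O(p^{-3})$. Suppose that $x$ is missed. Let $y_l$ be the least of $M$ and the values $y(z)$ of type $l$. The box test gives $\sum e^{-y_l}>1$.

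Since $e^{-\rho}+me^{-M}<1$ for large $n$, there must be two near competitors of different types. Their values $y,y'\in[\rho,M]$ satisfy $e^{-y}+e^{-y'}>1-me^{-M}$, and hence
$$y'<-\log(1-e^{-y})+O(p^2e^{-M}).$$
The set of such pairs has area at most $\pi^2/6+o(1)$, because $\int_0^\infty-\log(1-e^{-y})\,dy=\pi^2/6$. The other competitors avoid $[0,1]^m$ with probability $e^{-t}+o(1)$. Consequently

$$\mathsf P(x\text{ is missed}\mid a)\le p^{-2}\Big(\binom m2\frac{\pi^2}6\,t^2e^{-t}+o(1)\Big).\tag{9}$$

*Case (b).* Let $i$ be the flat coordinate. On $[0,Ma_i]$ the derivative $H_i'$ varies by a factor $1+O(pMn^{-\eta})$. Hence $\bar v_i(z)\ge\zeta_i-\rho$ for $\zeta_i\le M$.

Suppose that $x$ is missed. Let $r>0$ be the least of $M-1$ and the numbers $\zeta_i-1$ over the competitors with $y(z)\le0$. We discard the event $0<r\le m\rho$, which has probability $O(p^{-2})$.

Let $k$ be the type of the near competitor if there is one, and any steep coordinate otherwise. Give $\bar v_i$ the weight 1, $\bar v_k$ the weight $r-(m-2)\rho$, and each remaining cost the weight $\rho$. The weighted sum at $x$ is $1+r\le M$. By (4), at a competitor it is

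- at least $1+r$ if $y(z)\le0$;
- at least $M$ if $\zeta_i>M$;
- at least $\rho e^M\ge M$ if $y(z)>M$.

So a near competitor exists and has a smaller weighted sum than $x$. Its parameters satisfy $u-\rho+(r-m\rho)e^y<1+r$, that is,
$$(r-m\rho)(e^y-1)<1-u+(m+1)\rho.$$
For given $r'=r-m\rho$, the area of this set of pairs $(y,u)$ is at most $2\log(1+2/r')$, and it converges to
$$J(r')=\int_0^1\log(1+u/r')\,du=(1+r')\log(1+1/r')-1.$$

Pareto optimality of $x$ and the value of $r$ are determined by the other competitors. For $r<M-1$, the probability that $x$ is Pareto optimal with this value in $dr$ is at most $(1+o(1))te^{-(1-o(1))t(1+r)}dr$. The value $r=M-1$ has probability $o(1)$. By dominated convergence,

$$\mathsf P(x\text{ is missed}\mid a)\le p^{-1}\Big((m-1)\int_0^\infty t^2e^{-t(1+r)}J(r)\,dr+o(1)\Big).\tag{10}$$

We now integrate (9) and (10) over $D$ by means of (6). In case (a) we use $\int_0^\infty t^2e^{-t}dt=2$. In case (b), flatness of $i$ requires $\sigma_i>\gamma_i$ for large $n$, and

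$$\int_0^\infty\!\!\int_0^\infty t^2e^{-t(1+r)}J(r)\,dt\,dr=\int_0^\infty\Big(\frac{2\log(1+1/r)}{(1+r)^2}-\frac2{(1+r)^3}\Big)dr=2-1=1.\tag{11}$$

Combining this with Step 1 and letting $\eta\to0$, we obtain $\limsup\mathsf EN(p)\le\lambda$.

*Step 3: witnesses.* Consider a triple $(x,z,z')$ of distinct alternatives with $a=A(x)\in D$, and let $\zeta,\zeta'$ be the relative positions of $z,z'$. We call the triple a *witness* if there are coordinates $i\ne k$ with the following properties.

- We have $\zeta_l\in[\eta,1-\eta]$ for $l\ne i$ and $\zeta_l'\in[\eta,1-\eta]$ for $l\ne k$. Moreover $\zeta_k'=e^{y'/p}$ with $0<y'\le1/\eta$.
- In case (a): $i<k$, $\zeta_i=e^{y/p}$ with $0<y\le1/\eta$, and $e^{-y}+e^{-y'}\ge1+\eta$.
- In case (b): $i$ is flat, $\zeta_i=1+r$ with $\eta\le r\le1/\eta$, and $r(e^{y'}-1)\le1-\zeta_i'-\eta$.
- No sample point lies in the open box $B$. Here $B=\prod_l(0,a_l)$ in case (a). In case (b), the $i$th side of this box is extended to $(0,A_i(z))$.

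We claim that on $\mathcal E$, for large $n$, the first member of every witness is missed. It is Pareto optimal because $B$ is empty.

For steep $l$ we have $|\delta_l|\le n^{-\eta/2}a_l$. Thus at $z$ and $z'$ the cost
$$v_l=\Big(\frac{A_l+\delta_l}{a_l+\delta_l}\Big)^p$$
equals the $p$th power of the relative coordinate, up to $o(1)$. For flat $i$ we have $\delta_i\ge n^\eta a_i/2$. Thus the cost
$$v_i=\frac{(A_i+\delta_i)^p-\delta_i^p}{(a_i+\delta_i)^p-\delta_i^p}$$
equals the relative coordinate itself, up to $o(1)$. All these costs equal 1 at $x$.

In case (a), combine $v(z)$ and $v(z')$ in the ratio $e^{-y}:e^{-y'}$. Every coordinate of the result is at most $(1+\eta)^{-1}+o(1)$.

In case (b), put $\omega=e^{y'}-1+\eta^2/2$ and consider $\omega(v(z)-v(x))+(v(z')-v(x))$. Up to $o(1)$, its $k$th coordinate is $-\eta^2/2$, its $i$th is at most $-\eta/2$, and the others are $-\omega-1$.

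In both cases (2) applies, which proves the claim.

*Step 4: the number $W$ of witnesses is asymptotically Poisson.* The pair $(\zeta,\zeta')$ has density $(1+o(1))(t/n)^2$. The box $B$ is empty with probability $e^{-t}+o(1)$ in case (a) and $e^{-t(1+r)}+o(1)$ in case (b). By (6), $\mathsf EW$ tends to a limit $\lambda_\eta$, given by the integrals of Step 2 over truncated domains.

As $\eta\to0$, these domains exhaust the full ones. In case (b) this uses the fact that $\sigma_i>\gamma_i$ implies $\sigma_l<1-\gamma_i\le\gamma_l$ for $l\ne i$. Hence $\lambda_\eta\to\lambda$.

We show that the $j$th factorial moment of $W$ tends to $\lambda_\eta^j$. Put $R=\log\log n$. Call two witnesses, located at $a$ and $a'$, *close* if $\|\log a-\log a'\|_1\le R$. Split each $j$-tuple of distinct witnesses into clusters, namely the connected components of this relation. For large $n$, different clusters involve disjoint sets of alternatives.

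Each witness imposes $d$ *ties*, by which we mean conditions of the form
$$0<\log A_l(\tilde z)-\log A_l(x)\le1/(\eta p),\qquad\tilde z\in\{z,z'\}.$$
Two distinct witnesses impose at least $d+1$ ties with linearly independent left sides:

- If their first members differ, take the ties of one and a single tie of the other. At most two of these concern the same coordinate. Because the differences are positive, those two cannot concern the same pair of alternatives.
- If their first members agree, at least $d+1$ distinct competitors are tied to $x$. In case (b) this holds because the emptiness of $B$ determines $z$.

In the coordinates $\log A$, the sample has bounded intensity at all positions that can occur in a witness. Within a cluster, one point ranges over $D$, which has volume $O(L_n)$ in these coordinates, and the others lie within distance $O(R)$ of it. Keep the ties just found and ignore the emptiness conditions. The mean number of clusters of a given size greater than one is then
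$$O(L_nR^{O(1)}p^{-d-1})=o(1),$$
and the corresponding bound for a single witness is $O(L_np^{-d})=O(1)$. These bounds multiply over clusters. So the tuples containing a close pair contribute $o(1)$.

Now let two witnesses not be close. Then
$$n\,\mathrm{vol}(B\cap B')=O\Big(n\prod_l\min\{a_l,a_l'\}\Big)=O(e^{-R/2}).$$
No point of one lies in the box of the other, since this would force $\|\log a-\log a'\|_1=O(1)$. Thus for a tuple without close pairs, the probability that all boxes are empty factorizes up to $1+o(1)$. By (6), such tuples of locations fill all but a fraction $O(R^{m-1}/L_n)=o(1)$ of $D^j$. The factorial moments therefore converge as asserted, and $W$ tends in distribution to a Poisson variable with mean $\lambda_\eta$.

*Step 5: conclusion.* Let $W'$ be the number of distinct first members of witnesses on $\mathcal E$, and let $W'=0$ off $\mathcal E$. The bound on close pairs and the boundedness of $\mathsf EW^2$ give $\mathsf E(W-W')\to0$. By Step 3, $W'\le N(p)$. Hence
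$$\limsup\mathsf P(N(p)\ne W)\le\limsup\mathsf E\big(N(p)-W'\big)\le\lambda-\lambda_\eta.$$
Letting $\eta\to0$ completes the proof. □

## 5. TWO GOALS FAR FROM THE MAXIMA

It remains to treat $\gamma_1+\gamma_2<1$. In this case $p_n^*$ is decided by a few points that are exceptionally good in two criteria. Put
$$\beta=(1-\gamma_1-\gamma_2)/2,$$
and call a pair $i<k$ *critical* if $\gamma_i+\gamma_k=\gamma_1+\gamma_2$.

For a critical pair, let $\Omega_{ik}$ be the set of $\xi\in\mathbb R^m$ with $\xi_i,\xi_k>0$ and $0<\xi_l<1$ for $l\ne i,k$. Let $\Pi_{ik}$ be a Poisson process on $\Omega_{ik}$ whose intensity at $\xi$ is the value of $\varphi$ at the point obtained by replacing $\xi_i$ and $\xi_k$ with 0. The processes for different pairs are taken independent.

Write $E_q(\xi)=(e^{q\xi_i},e^{q\xi_k})$. A *$q$-obstruction* is a triple $\xi,\xi',\xi''\in\Pi_{ik}$ such that:

- $\xi$ is minimal in $\Pi_{ik}$ for the coordinatewise order;
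- $\xi_l'<\xi_l$ and $\xi_l''<\xi_l$ for all $l\ne i,k$;
- some convex combination of $E_q(\xi')$ and $E_q(\xi'')$ is below $E_q(\xi)$ in both coordinates.

By Jensen's inequality, a $q$-obstruction is also a $q'$-obstruction for $0<q'<q$. Let $Q_{ik}$ be the supremum of the $q>0$ for which a $q$-obstruction exists, with $\sup\emptyset=0$.

**Proposition 4.** Let the goals be as in (3) with $\gamma_1+\gamma_2<1$. Then $p_n^*/n^\beta$ converges in distribution to
$$Q=\max_{i<k\ \text{critical}}\sqrt{b_ib_k}\;Q_{ik}.$$
Moreover $0<Q<\infty$ almost surely, and $\mathsf P(Q>s)=O(s^{-2}\log s)$ as $s\to\infty$.

*Proof.* Fix $s>0$ and put $p=sn^\beta$. For a critical pair let
$$q=q_{ik}=\frac s{\sqrt{b_ib_k}}=\frac p{\sqrt{n\varepsilon_i\varepsilon_k}},$$
and rescale the sample by
$$\xi_i=a_i\sqrt{n\varepsilon_k/\varepsilon_i},\qquad\xi_k=a_k\sqrt{n\varepsilon_i/\varepsilon_k},\qquad\xi_l=a_l\quad(l\ne i,k).$$
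Both stretching factors tend to infinity, and $d\xi=n\,da$. The set $V_K=\{\xi_i,\xi_k\le K\}$ will be called the *$K$-window* of the pair.

*Step 1: localization.* We use (5) with the second bound in (8). The term $3/p$ contributes $O(L_n/p)=o(1)$. By (7), a non-critical pair contributes $O(n\varepsilon_i\varepsilon_kp^{-2}\log n)=o(1)$. For a critical pair, $\theta_i\theta_k\,d\mu_n$ becomes $\Phi_q(\xi)\,d\xi$, where
$$\Phi_q=te^{-ct}\min\Big\{1,\frac1{q\xi_i}\Big\}\min\Big\{1,\frac1{q\xi_k}\Big\},\qquad t=u\xi_i\xi_k,\quad u=\varphi(0)\prod_{l\ne i,k}\xi_l.$$

Fix the coordinates $\xi_l$ with $l\neq i,k$. Integrating first in $\xi_k$ shows that the region $\xi_i\le1/q$ contributes at most $1/(cq^2)$. The same holds for the region $\xi_k\le1/q$. The rest contributes
$$\frac1{cq^2}\int_{1/q}^\infty e^{-cu\xi_i/q}\,\frac{d\xi_i}{\xi_i}\le\frac1{cq^2}\log\Big(1+\frac{q^2}{cu}\Big).$$
Since $\log u$ is integrable in the remaining coordinates,

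$$\int_{\Omega_{ik}}\Phi_q\,d\xi\le Cq^{-2}\log(2+q).\tag{12}$$

In particular, $\Phi_q$ is integrable. So the upper limit of the mean number of missed points lying outside all $K$-windows tends to 0 as $K\to\infty$.

*Step 2: coupling.* On a $K$-window, the intensity of the rescaled sample converges uniformly to that of $\Pi_{ik}$. The mean number of sample points lying in the windows of two different pairs tends to 0. Hence the rescaled samples in the windows converge jointly, in total variation, to the restrictions of the $\Pi_{ik}$. By a diagonal argument, we can couple them to agree on the $K_n$-windows with probability tending to 1, for some $K_n\to\infty$. We work on this event and on $\mathcal E$.

Let $x$ correspond to a point $\xi\in\Pi_{ik}$. It is Pareto optimal, for large $n$, exactly when $\xi$ is minimal. Use the costs
$$v_j=(1+A_j/\delta_j)^p\quad(j=i,k),\qquad v_l=\Big(\frac{A_l+\delta_l}{A_l(x)+\delta_l}\Big)^p\quad(l\ne i,k).$$
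As $\gamma_i,\gamma_k<1$, we have $\delta_j\sim\varepsilon_j$ for $j=i,k$. So $(v_i,v_k)$ converges to $E_q$ uniformly on each fixed window. At a fixed point $\xi'\in\Pi_{ik}$, the cost $v_l$ tends to 0 if $\xi_l'<\xi_l$ and to $\infty$ if $\xi_l'>\xi_l$.

If $Q>s$, some critical pair has a $q_{ik}$-obstruction. By (2), its first member is missed for large $n$. Therefore

$$\mathsf P(Q>s,\ p_n^*\le sn^\beta)\to0.\tag{13}$$

*Step 3: the converse.* Suppose that $Q<s$. Let $\xi$ be a minimal point of $\Pi_{ik}$, and choose $q'$ with $Q_{ik}<q'<q$. Let $T$ be the set of the other points $\xi'\in\Pi_{ik}$ with $\xi_l'<\xi_l$ for all $l\ne i,k$.

The convex hull of $E_{q'}(T)$ does not meet the open quadrant below $E_{q'}(\xi)$. Otherwise a triangle with vertices in $E_{q'}(T)$ would meet it, hence so would one of its sides, and this would give a $q'$-obstruction. By separation, there is a non-zero $w\ge0$ in $\mathbb R^2$ such that
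$$w\cdot E_{q'}(\xi')\ge w\cdot E_{q'}(\xi)\qquad\text{for all }\xi'\in T.$$
Both entries of $w$ are positive. Indeed, $T$ almost surely contains points with $\xi_i'<\xi_i$ and points with $\xi_k'<\xi_k$, since these conditions define regions of infinite intensity measure.

The tangent inequality, used as in Proposition 1, now gives positive weights, again denoted by $w$, with $w\cdot E_q(\xi')>w\cdot E_q(\xi)$ on $T$. Choose $K'$ such that
$$\min\{w_i,w_k\}\,e^{qK'}>w\cdot E_q(\xi)+1.$$
The window $V_{K'}$ contains finitely many points. So on $T\cap V_{K'}$ the strict inequality holds with some margin $h\in(0,1)$.

Give $v_i,v_k$ the weights $w$, and give every other cost the weight $h/(2m)$. The weighted sum at $x$ is at most $w\cdot E_q(\xi)+h/2+o(1)$. At a competitor, the weighted sum

- is at least $w\cdot E_q(\xi)+h-o(1)$ if the competitor lies in $T\cap V_{K'}$;
- tends to infinity if it is any other point of $V_{K'}$;
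- is at least $w\cdot E_q(\xi)+1-o(1)$ if it lies outside $V_{K'}$, by monotonicity of $v_i$ and $v_k$.

Thus $x$ is attained for large $n$. Each $K$-window contains finitely many points, so Step 1 gives

$$\mathsf P(Q<s,\ p_n^*>sn^\beta)\to0.\tag{14}$$

Relations (13) and (14), valid for all $s>0$, prove convergence in distribution in $[0,\infty]$.

*Step 4: the range of $Q$.* By (13), $\mathsf P(Q>s)\le\liminf\mathsf EN(sn^\beta)$. The estimates of Step 1 and (12) then give the tail bound, and so $Q<\infty$.

For positivity, consider the event that $\Pi_{ik}$ contains an obstruction with $E_q(\xi)$ replaced by $(\xi_i,\xi_k)$. This event has positive probability: take three points whose coordinates $i,k$ are near $(3,3)$, $(1,4)$ and $(4,1)$, with suitably ordered other coordinates and no point below the first.

The event is invariant under $(\xi_i,\xi_k)\mapsto(2\xi_i,\xi_k/2)$. This map preserves the intensity, and its iterates move every compact subset of $\Omega_{ik}$ off itself. It therefore acts on the Poisson process in a mixing way, and the event has probability 1. Since $(e^{qy}-1)/q\to y$ as $q\to0$, such a triple is a $q$-obstruction for all small $q$. Hence $Q_{ik}>0$. □

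## 6. CONCLUDING REMARKS

Propositions 3 and 4 cover all goals of the form (3). The table in the Introduction is the case $\gamma_i\in\{0,\infty\}$.

If all goals are raised by the same amount $n^{-\gamma}$, there are two transitions. The least exponent has order $(\log n)^{(m-1)/2}$ for $\gamma\ge1$, order $(\log n)^{m-1}$ for $1/2\le\gamma<1$, and order $n^{1/2-\gamma}$ for $0\le\gamma<1/2$. In this model, the choice $g_i=f_i^*$ made in [11] is therefore much better than a fixed small shift of all the goals. For two criteria and $g_i=f_i^*$, the median of $p_n^*$ is asymptotic to $\pi\sqrt{\log n/(3\log2)}\approx2.18\sqrt{\log n}$.

We have not obtained the law of $Q$ in closed form, nor any rate of convergence. The proofs also keep $m$ fixed and rely on the independence of the alternatives. It would be interesting to know whether a similar trichotomy holds for combinatorial problems with random costs, where the alternatives are strongly dependent.
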